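# The limits of tuning periodic agent-state based Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic agent-state based Q-learning (PASQL) has two design choices, the period and the behavior policy, and both affect the policy it learns. We determine how much they can improve its worst-case performance. Suppose the agent state determines the optimal action values up to an error $\Delta$, and the system restarts at rate $1-\gamma$. As $\gamma\to1$, every choice gives a sub-optimality gap of at most $(1+o(1))\Delta/(1-\gamma)^2$. We construct a single POMDP, in which a constant action is optimal, where every period and every behavior policy attains this bound, including its leading constant, when ties are broken in a fixed order. If an oracle also breaks the ties, a period $L$ reduces the worst-case gap by the factor $\gamma^{2L}$, up to an additive $O(\Delta/(1-\gamma))$, and by no more. In contrast, with a periodic behavior policy and a *single* Q-table, the optimal order $\Delta/(1-\gamma)$ is always attainable, however ties are broken.

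## 1 Introduction

In a partially observable Markov decision process (POMDP), Q-learning is usually run on an agent state, a recursively computed summary of the history. Sinha, Geist, and Mahajan [SGM24] showed that periodic policies can improve on stationary ones when this summary is not Markov. Their algorithm, PASQL, follows a behavior policy of period $L$ and keeps one Q-table for each of the $L$ phases. They identified its limit and bounded the sub-optimality of the resulting greedy policy. They left open how to choose the behavior policy, and how the guarantee depends on $L$.

**Why tuning might help.** Let $\Delta$ be the largest difference in optimal action value between two histories with the same agent state. For state aggregation, the classical bound on the loss of a greedy policy has order $\Delta/(1-\gamma)^2$ [Gor95, TV96]. Two remedies are known to save a factor $1/(1-\gamma)$ in related settings. One is to weight states by an on-policy distribution [Van06]. The other is to use periodic policies [SL12]. PASQL appears to offer both.

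**The question.** We give the algorithm a tuner who knows the model and picks the best period and the best behavior policy for it. A lower bound must then defeat all these choices in the same POMDP. This includes behavior policies that are almost optimal, and those that are almost greedy for their own limit.

**The main idea.** Our POMDP has many doors. An agent that names the same door twice is sent to that door and stays until the next restart. There it can pay a large and useless toll at each step. Aliasing makes the toll look profitable, unless the behavior policy itself spends enough time at that door. To do so, it must name the door twice using independent draws, which it can arrange for only a small fraction of the doors. The rest of the model steers the greedy policy to a neglected door. Being deterministic, that policy names the door twice and then pays.

The table gives the resulting worst-case gap after the best tuning, as $\gamma\to1$.

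| Tables | Behavior period | Ties | Worst-case gap |
|---|---|---|---|
| $L$, tuned | $L$ | fixed order | $(1+o(1))\,\Delta/(1-\gamma)^2$ |
| $L$, given | $L$ | oracle | $(1+o(1))\,\gamma^{2L}\Delta/(1-\gamma)^2+O(\Delta/(1-\gamma))$ |
| $1$ | tuned | arbitrary | $\Theta(\Delta/(1-\gamma))$ |

We make three contributions.

1. We show that tuning does not improve even the leading constant of the worst-case gap of PASQL. On the same example, the bound of [SGM24] is tight within a factor $2+o(1)$ for all periods and behavior policies.
2. We find the sharp dependence on $L$ when ties are broken in the most favorable way.
3. We show that using the clock only in the behavior policy saves a full factor of the horizon.

## 2 The worst-case performance of tuned PASQL

### 2.1 Model

A POMDP has finite sets $\mathsf S,\mathsf A,\mathsf Y$ of states, actions, and observations, a kernel $P(s',y'\mid s,a)$, a reward $r(s,a)$, and a discount factor $\gamma\in(0,1)$. We allow negative rewards, since adding a constant changes none of our conclusions. The agent state lies in a finite set $\mathsf Z$ and evolves as $z_{t+1}=\phi(z_t,y_{t+1},a_t)$.

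We consider only histories $h$ that have positive probability under uniformly random actions. Let $\sigma(h)$ be the agent state after $h$, and discard agent states that never occur. Let $Q^\star(h,a)$, $V^\star(h)$, and $J^\star$ be the optimal action value, value, and initial value over all history-dependent policies. For a policy $\pi$, put
$$\operatorname{gap}(\pi)=J^\star-\mathbb E^\pi\Big[\sum_{t\ge1}\gamma^{t-1}r(S_t,A_t)\Big].$$
Following [DVZ22], the *distortion* of the agent state is
$$\Delta=\sup\big\{|Q^\star(h,a)-Q^\star(h',a)| : a\in\mathsf A,\ \sigma(h)=\sigma(h')\big\}.$$

The limit of PASQL depends only on long-run statistics, which need not be related to the initial distribution $\rho$. We exclude this easy source of failure by assuming restarts at the usual rate.

**Assumption 1.** There are an observation $y_\circ$ and an agent state $z_\circ$ with $\phi(\cdot,y_\circ,\cdot)=z_\circ$. Initially $s_1\sim\rho$, $y_1=y_\circ$, and $z_1=z_\circ$. Moreover,
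$$P(s',y'\mid s,a)=(1-\gamma)\rho(s')\mathbf 1\{y'=y_\circ\}+\gamma P_0(s',y'\mid s,a),$$
where $P_0$ is a kernel that never emits $y_\circ$.

An *episode* runs from one occurrence of $y_\circ$ until just before the next. Throughout, $\lambda=\gamma^2$.

### 2.2 PASQL and its limit

We let the behavior policy $\mu=(\mu_t(a\mid z))$ have period $kL$, where $L$ is the number of tables. PASQL is the case $k=1$. With table indices read modulo $L$, the update at time $t$ is
$$Q^t(z_t,a_t)\leftarrow(1-\alpha_t)Q^t(z_t,a_t)+\alpha_t\Big[r(s_t,a_t)+\gamma\max_aQ^{t+1}(z_{t+1},a)\Big].$$

Because of restarts, the law of $(S_t,Z_t,A_t)$ converges along each residue class modulo $kL$. Call the limit $\zeta^t$, and put $\bar\zeta^t=\frac1k\sum_{i=0}^{k-1}\zeta^{t+iL}$. We call $\mu$ *admissible* if $\bar\zeta^t(z,a)>0$ for all $t,z,a$. For $k=1$, this means that every $\mu_t(a\mid z)$ is positive.

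For admissible $\mu$, the limiting tables are the unique $L$-periodic solution of
$$Q^t_\mu(z,a)=\sum_s\bar\zeta^t(s\mid z,a)\Big[r(s,a)+\gamma\sum_{y'}P(y'\mid s,a)\,V^{t+1}_\mu(\phi(z,y',a))\Big],\tag{1}$$
where $V^t_\mu(z)=\max_aQ^t_\mu(z,a)$. For $k=1$, this is the limit in [SGM24, Thm. 1].

For general $k$, convergence follows from [KY24, Thm. 2.1]. That theorem concerns Q-learning on any finite-valued process, with learning rates $1/(1+\text{visit count})$. It assumes that every state-action pair is visited infinitely often and that its empirical mean reward and transition frequencies converge almost surely. It concludes that the iterates converge almost surely to the Q-function of the limiting MDP. We apply it to $(Z_t,\,t\bmod L)$. The hypotheses hold because the finite chain $(S_t,Z_t,A_t,\,t\bmod kL)$ has a single recurrent class.

A *greedy policy* is a deterministic $L$-periodic policy with $\pi_t(z)\in\arg\max_aQ^t_\mu(z,a)$. It is *fixed-order* if it always takes the first maximizer in one fixed ordering of $\mathsf A$. The classical aggregation bound takes the following form.

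**Proposition 1.** Under Assumption 1, for every $L$, $k$, and admissible $\mu$, every greedy policy satisfies
$$\operatorname{gap}(\pi)\le B:=\frac{2\Delta}{(1-\gamma)(1-\gamma^2)}.$$

The proof is in App. A.

### 2.3 A lower bound for all periods and behavior policies

**Theorem 1.** Let $\gamma,\eta\in(0,1)$ and $\bar k\ge1$. There is a finite POMDP that satisfies Assumption 1, has $Z_t=Y_t$ and $\Delta>0$, and in which a constant action is optimal after every history, such that the following hold for **every** $L\ge1$.

(a) For every $k\le\bar k$ and every admissible $\mu$, every fixed-order greedy policy has
$$\operatorname{gap}(\pi)\ge(1-\eta)\gamma^8B.$$

(b) For $k=1$ and every admissible $\mu$, every greedy policy has
$$\operatorname{gap}(\pi)\ge(1-\eta)\gamma^{2L+10}B.$$

(c) For $k=1$ and Lebesgue-almost every $\mu$, the bound in (a) holds for every greedy policy.

The POMDP is given in Sec. 3 and the proof in App. B. We note three consequences.

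- As $\gamma\to1$ and $\eta\to0$, part (a) matches Proposition 1. The best tuning and the worst tuning have asymptotically the same worst-case gap.
- The failure is one of learning. An optimal policy belongs to the policy class for every $L$.
- Theorem 2 of [SGM24] bounds the gap through reward and transition prediction errors. On this example, with the total variation metric, the fixed-order gap is at least $(1-\eta)\gamma^8/(4-2\gamma^2)$ times that bound, for all $L$ and $\mu$ (App. B.6).

The example that attains the sharp constant is large. If we give up a factor of four, two actions and polynomially many states suffice.

**Proposition 2.** Let $\eta>0$. For all $\gamma$ close enough to $1$, there is a POMDP and agent state satisfying Assumption 1, with two actions, $\operatorname{poly}(1/(1-\gamma))$ states, and $\Delta=2$, that has the following properties. A constant policy has gap at most $\Delta/(2(1-\gamma))$. For $k=1$, every $L$, and every admissible $\mu$, every fixed-order greedy policy has gap at least $(1/4-\eta)B$.

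The proof is in App. C.

### 2.4 Matching upper bounds

**Theorem 2.** Under Assumption 1, for every $L$ there are an admissible $\mu$ of period $L$ and a greedy policy $\pi$ with
$$\operatorname{gap}(\pi)\le\gamma^{2L}B+\frac{2\Delta}{1-\gamma}.$$

**Theorem 3.** Under Assumption 1, let $L=1$. There is an admissible periodic behavior policy for which **every** greedy policy satisfies
$$\operatorname{gap}(\pi)\le\frac{(1+\gamma)\Delta}{1-\gamma}.$$

The proofs are in Apps. D and E. These bounds are tight in the following senses.

- The order $\Delta/(1-\gamma)$ is unavoidable. Suppose each observation other than $y_\circ$ is a fresh fair coin, the agent state discards it, and failing to name it costs $\Delta$. The distortion is $\Delta$, and every agent-state policy has gap $\gamma^2\Delta/(2(1-\gamma))$.
- By Theorems 1(b) and 2, PASQL with oracle tie-breaking attains this order in the worst case exactly when $\gamma^{2L}=O(1-\gamma)$. The threshold is $L\sim\frac{1}{2(1-\gamma)}\log\frac1{1-\gamma}$.
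- By Theorem 1(a), for $\gamma$ near $1$ the behavior period in Theorem 3 cannot be bounded in terms of $\gamma$ alone.

## 3 The example

**Example 1.** The parameters are a small $\xi>0$ and integers $n,N\ge2$. The actions are $\mathsf A=\{1,\dots,N\}$. Below, $w$ ranges over $\mathsf A$ and $i$ over $\{1,\dots,n\}$. Each state determines its observation, and $Z_t=Y_t$. Restarts lead to the state start. The table specifies $P_0$ and a potential $u$.

| Observation | State | $u$ | Next state under action $a$ |
|---|---|---|---|
| First $(=y_\circ)$ | start | $0$ | $\text{delay}_a$ w.p. $\xi$; a draw from $\nu$ w.p. $\xi$; otherwise $\text{named}_a$ |
| Second | $\text{named}_w$ | $0$ | probe$(a)$ w.p. $\xi$; otherwise $\text{match}_w$ if $a=w$, and fresh if $a\ne w$ |
| Third | fresh | $0$ | probe$(a)$ w.p. $\xi$; otherwise $\text{wait}_a$ |
| Third | $\text{wait}_w$ | $0$ | $\text{match}_w$ if $a=w$; otherwise itself |
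| Third | $\text{match}_w$ | $0$ | $\text{light}_w$ w.p. $\xi$; otherwise $\text{resident}_w$ |
| $\text{Delay}_w$ | $\text{delay}_w$ | $0$ | probe$(w)$ |
| $\text{Meter}_w$ | $\text{dark}_w$ | $0$ | itself |
| $\text{Meter}_w$ | $\text{light}_w$ | $1$ | itself |
| $\text{Door}_w$ | $\text{resident}_w$ | $0$ | itself |
| $\text{Door}_w$ | $\text{visitor}_w$ | $0$ | $\text{transit}^-_1$ if $a=1$; otherwise $\text{transit}^+_1$ |
| $\text{Chain}^\pm_i$ | $\text{native}^\pm_i$ | $\pm1$ | $\text{transit}^\pm_{i+1}$ if $i<n$; otherwise sink |
| $\text{Chain}^\pm_i$ | $\text{transit}^\pm_i$ | $\mp1$ | sink |
| Sink | sink | $0$ | itself |

Here probe$(a)$ means $\text{dark}_w$ with $w$ uniform on $\mathsf A\setminus\{a\}$. The distribution $\nu$ puts mass $\xi^{n-i}/8$ on each $\text{native}^\pm_i$, mass $\xi^n/(8N)$ on each $\text{visitor}_w$ and each $\text{dark}_w$, and the remainder on sink. The reward is
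$$r(s,a)=u(s)-\lambda\sum_{s'}P_0(s'\mid s,a)u(s')-c\,\mathbf 1\{s\text{ is at a door},\ a\ne1\},\tag{2}$$
where the toll is
$$c=\frac{4\lambda}{1-\lambda}\Big(1-\frac{7\xi}{1-\lambda}\Big).$$
We take $\xi<\min\{\lambda,(1-\lambda)/7\}$, so that $c>0$ and $\nu$ is a distribution.

**The optimal policy.** Since $u(\text{start})=0$, the first two terms of (2) equal $u(s)-\gamma\sum_{s'}P(s'\mid s,a)u(s')$. They form a potential-based shaping reward [NHR99] and telescope under every policy. Hence always playing action $1$ is optimal, and
$$Q^\star(h,a)=\mathbb E[u(S)\mid h]-c\,\mathbf 1\{h\text{ ends at a door},\ a\ne1\}.\tag{3}$$
In particular, $\Delta\le2$.

**What PASQL sees.** The parts of the model play the following roles.

- Native states dominate the data in the chains. Bootstrapping joins their transitions into a long path that no trajectory follows, which makes the toll look profitable for visitors.
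- Visitors dominate the data at a door unless the behavior policy supplies enough residents.
- The learned value of $\text{Meter}_w$ measures the supply of residents at door $w$. Action $a$ probes every meter except its own, so greedy actions point to poorly supplied doors.
- The delay makes First and Second consult the meters at the same time. If tie-breaking still produces two different names, Third waits for the periodic policy to repeat itself.

## 4 Related work

**Q-learning with agent states.** The limit (1) and its dependence on the behavior policy come from [KY24, SGM24]. The experiments of [SGM24] compare a few behavior policies in one model, where one of them yields the best deterministic policy of period two. Young and Sutton [YS20] give examples where value-based learning with aggregation oscillates or reaches a poor policy.

**Lower bounds for state aggregation.** The closest results are due to Van Roy [Van06] for approximate value iteration, Dong, Van Roy, and Zhou [DVZ22] for agent states, and Russo [Rus23] for approximate policy iteration, including a version with on-policy weights. Each exhibits an extra factor of the horizon. Our chains accumulate aliasing error in the spirit of their examples. In those results, the state weights are fixed or produced by a specified rule. Theorem 1 covers the weights of all periodic behavior policies of PASQL at once. To our knowledge, it is new even for $L=1$.

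**On-policy fixed points.** Van Roy [Van06] showed that on-policy weights remove a factor of the horizon, and Lemma 2 adapts his stationarity argument. Existence of such fixed points for suitably randomized policies goes back to [dFV00, PP02]. Our proofs of Theorems 2 and 3 are of this type. For Theorem 3, we apply the fixed-point argument to mixtures of *bad* deterministic policies, which gives a conclusion about every greedy policy.

**Non-stationary policies.** In approximate dynamic programming, periodic policies replace the factor $(1-\gamma)^{-2}$ by $(1-\gamma)^{-1}(1-\gamma^L)^{-1}$ [SL12]. Theorem 1(b) rules out the analogue for PASQL: at $L\approx1/(1-\gamma)$, the gap still has order $\Delta/(1-\gamma)^2$. The rounding step for Theorem 2 is a periodic version of the known fact that non-stationary agent-state policies need no randomization [SM24].

## 5 Discussion

**Where to use the clock.** PASQL makes both the behavior policy and the tables periodic. With one table, a periodic schedule can pool data from many deterministic policies, so its actions are correlated within an episode. With a table for each phase, each table sees actions drawn independently given the agent states. Example 1 exploits this independence. For $\gamma=0.99$, it forces a fixed-order gap above $9200\Delta$ for every tuning of PASQL, while Theorem 3 gives at most $199\Delta$.

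**Ties.** Theorem 1(a) uses an exact symmetry between First and Second. Theorem 2 shows that some condition on ties is necessary for a bound of this order that holds for all $L$ and all $\mu$. We do not know whether such a bound can hold on an open set of models.

**Scope.** Theorems 2 and 3 are existence results, and their behavior policies depend on the model. The lower bounds concern greedy policies of the limit (1). They do not apply to adaptive methods such as optimistic Q-learning, whose average loss is proportional to a closely related distortion [DVZ22].

## A Preliminaries and proof of Proposition 1

### A.1 Splitting the gap into episodes

Let $g(h,a)=V^\star(h)-Q^\star(h,a)\ge0$. Telescoping the Bellman equation gives
$$\operatorname{gap}(\pi)=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E^\pi[g(H_t,A_t)].\tag{4}$$

The belief, and hence $g$, depends only on the current episode. For an agent-state policy $\pi$, let $G_{t,j}(\pi)$ be the expectation of $g$ at time $t+j$, given that an episode starts at $t$ and is still running at $t+j$. Under this conditioning the state evolves by $P_0$, and only $\pi_t,\dots,\pi_{t+j}$ matter. Put
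$$\Lambda_t(\pi)=\sum_{j\ge0}\lambda^jG_{t,j}(\pi).$$

An episode starts at each $t\ge2$ with probability $1-\gamma$, and survives $j$ steps with probability $\gamma^j$. So, with $\omega_1=1$ and $\omega_t=(1-\gamma)\gamma^{t-1}$ for $t\ge2$,
$$\operatorname{gap}(\pi)=\sum_{t\ge1}\omega_t\Lambda_t(\pi),\qquad\sum_{t\ge1}\omega_t=1+\gamma.\tag{5}$$
If $\pi$ has period $M$, the long-run average of $\mathbb E^\pi[g(H_t,A_t)]$ is
$$\bar G(\pi)=\frac{1-\gamma}{M}\sum_{t=1}^M\sum_{j\ge0}\gamma^jG_{t,j}(\pi).\tag{6}$$

### A.2 Accuracy of the limit

Fix $L$. By *weights* we mean a finite convex combination $x^t=\sum_i\alpha_i\bar\zeta^t_{\psi_i}$ with $x^t(z,a)>0$ for all $t,z,a$, where each $\psi_i$ is an agent-state policy whose period is a multiple of $L$. Let $Q_x,V_x$ solve (1) with $x$ in place of $\bar\zeta$. As fixed points of a $\gamma$-contraction, they depend continuously on $x$. They also satisfy
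$$0\le V_x-Q_x\le C:=(\max r-\min r)/(1-\gamma).$$

Let $K_x$ and $W_x=\max_aK_x$ solve the same equation with $\lambda P_0$ in place of $\gamma P$. Substitution shows that $Q^t_x=K^t_x+\beta_t$, where $(\beta_t)$ is the periodic solution of
$$\beta_t=\gamma\beta_{t+1}+\gamma(1-\gamma)W_x^{t+1}(z_\circ).$$
Thus $Q_x$ and $K_x$ have the same greedy policies. In the same way, $Q^\star$ differs by a constant from the optimal action value $K^\star$ of the POMDP with kernel $P_0$ and discount $\lambda$.

**Lemma 1.** For all weights $x$ and all $t,h,a$,
$$|Q^t_x(\sigma(h),a)-Q^\star(h,a)|\le\frac{\Delta}{1-\gamma},\qquad|K^t_x(\sigma(h),a)-K^\star(h,a)|\le\frac{\Delta}{1-\lambda}.$$

*Proof.* Choose $F(z,a)$ with $|F(\sigma(h),a)-Q^\star(h,a)|\le\Delta/2$ for all $h,a$. Let $b$ be the belief after a history with agent state $z$. The Bellman equation for $Q^\star$ gives
$$\Big|\sum_sb(s)\Big[r(s,a)+\gamma\sum_{y'}P(y'\mid s,a)\max_{a'}F(\phi(z,y',a),a')\Big]-F(z,a)\Big|\le\frac{(1+\gamma)\Delta}{2}.$$
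The distribution $x^t(\cdot\mid z,a)$ is a limit of convex combinations of such beliefs, so it satisfies the same inequality. By contraction, $\|Q_x-F\|_\infty\le(1+\gamma)\Delta/(2(1-\gamma))$. Adding $\Delta/2$ proves the first bound. The function $K^\star$ also has distortion $\Delta$, so the same argument with $\lambda P_0$ proves the second. $\square$

By the second bound, every greedy action satisfies
$$g(h,a)\le\frac{2\Delta}{1-\lambda}.\tag{7}$$
Together with (4), this proves Proposition 1.

### A.3 The average loss of the behavior policy

**Lemma 2.** For weights $x=\sum_i\alpha_i\bar\zeta_{\psi_i}$,
$$\sum_i\alpha_i\bar G(\psi_i)\le\Delta+\frac1L\sum_{t=1}^L\sum_{z,a}x^t(z,a)\big[V^t_x(z)-Q^t_x(z,a)\big].$$

*Proof.* Let $\bar{\mathbb E}$ denote the long-run average of expectations under $\psi_i$, averaged over $i$ with weights $\alpha_i$. Long-run averages are unchanged by a time shift. Hence multiplying (1) by $x^t(z,a)$ and summing gives
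$$\bar{\mathbb E}Q_x=\bar{\mathbb E}r+\gamma\bar{\mathbb E}V_x.$$
Likewise, $\bar{\mathbb E}Q^\star=\bar{\mathbb E}r+\gamma\bar{\mathbb E}V^\star$. Subtracting,
$$\bar{\mathbb E}[V^\star-Q^\star]=\bar{\mathbb E}[V_x-Q_x]+(1-\gamma)\,\bar{\mathbb E}[V^\star-V_x].$$
The last term is at most $\Delta$ by Lemma 1. $\square$

## B Theorem 1: The lower bound

In Example 1, first choose $\xi$ so small that
$$(1-5\xi)\Big(1-\frac\xi\lambda\Big)\Big(1-\frac{7\xi}{1-\lambda}\Big)\ge1-\eta.$$
Next choose $n$ with $\lambda^{n-1}\le\xi$, and put
$$v_0=\frac{\gamma(1-\gamma)\xi^{n+1}}8,\qquad\kappa=\frac{\xi^2v_0}{\xi^2v_0+2\bar k/(1-\gamma)}.$$
Finally, choose $N$ so large that
$$\frac{6\bar k}{(1-\gamma)\sqrt{v_0N}}\le\xi\kappa.\tag{8}$$

None of these choices depends on $L$ or $\mu$. Now fix $L$, $k\le\bar k$, and an admissible $\mu$. Write $K,W$ for the functions of App. A.2 with $x=\bar\zeta$.

### B.1 Step 1: The limiting distribution

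The state start has mass $1-\gamma$ under every $\zeta^t$. Native states and visitors are entered only through $\nu$ and are left after one step. Therefore
$$\zeta^t(\text{native}^\pm_i)=v_0\xi^{-i},\qquad\zeta^t(\text{visitor}_w)=v:=v_0/N.$$
A transit state is entered only from the preceding native state or, for $i=1$, from visitors. So
$$\zeta^t(\text{transit}^\pm_i)\le\xi\,\zeta^t(\text{native}^\pm_i).\tag{9}$$

The state $\text{dark}_w$ receives mass $v$ through $\nu$ at each step. It retains a fraction $\gamma$ of its mass, and any other state moves to it with probability at most $1/(N-1)$. Thus
$$v\le\zeta^t(\text{dark}_w)\le\frac{2}{N(1-\gamma)}.\tag{10}$$

Given the time and the agent state, the action is independent of the state. Hence $\bar\zeta^t(\cdot\mid z,a)$ is a convex combination of the laws $\zeta^{t+iL}(\cdot\mid z)$, $0\le i<k$. We use this fact in each of the next three steps.

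### B.2 Step 2: The meters identify neglected doors

Let $m^t(w)$ be the total $\zeta^t$-mass of $\text{resident}_w$ and $\text{light}_w$. The light state carries exactly a fraction $\xi$ of it. Put $\hat m^t(w)=\max_{0\le i<k}m^{t+iL}(w)$. Say that door $w$ is *covered* at time $t$ if $\hat m^t(w)>\xi v$.

Let $p_\tau(w)$ be the maximum of $\mu_\tau(w\mid z)$ over $z\in\{\text{First},\text{Second},\text{Third}\}$. Then $\sum_wp_\tau(w)\le3$.

To be in $\text{resident}_w$ or $\text{light}_w$ at time $t$, the agent must have played $w$ at these observations at two times $t-j<t-i<t$, with no restart after $t-j$. By successive conditioning, each such event has probability at most $\gamma^jp_{t-j}(w)p_{t-i}(w)$. Since $\gamma^j\le\gamma^{j/2}\gamma^{i/2}$,
$$m^t(w)\le\sum_{j>i\ge1}\gamma^jp_{t-j}(w)p_{t-i}(w)\le\Big(\sum_{j\ge1}\gamma^{j/2}p_{t-j}(w)\Big)^2.$$
It follows that
$$\sum_w\sqrt{m^t(w)}\le\frac{3}{1-\sqrt\gamma}\le\frac6{1-\gamma}.\tag{11}$$

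Define $f^t(w)=\max_a\bar\zeta^t(\text{light}_w\mid\text{Meter}_w,a)$. By (10),
$$f^t(w)\le\min\{1,\hat m^t(w)/v\}\le\sqrt{\hat m^t(w)/v}.$$
Apply (11) at each of the $k$ times $t+iL$, and then use (8). This gives
$$\frac1N\sum_wf^t(w)\le\xi\kappa.\tag{12}$$

In the other direction, $f^t(w)\ge\bar\zeta^t(\text{light}_w\mid\text{Meter}_w)$, because a maximum over actions is at least an average. Suppose door $w$ is covered at $t$. Over the $k$ times $t+iL$, the light masses then sum to at least $\xi^2v$, and the dark masses sum to at most $2\bar k/(N(1-\gamma))$. Hence
$$f^t(w)\ge\kappa\,\mathbf 1\{w\text{ is covered at }t\}.\tag{13}$$

The reward is $1-\lambda$ at light states and $0$ at dark states. Both are absorbing under $P_0$. So
$$\Phi^t(w):=W^t(\text{Meter}_w)=(1-\lambda)\sum_{j\ge0}\lambda^jf^{t+j}(w).$$
By (12), $\min_w\Phi^t(w)\le\xi\kappa$. With (13), every minimizer $w$ of $\Phi^t$ therefore satisfies
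$$(1-\lambda)\sum_{j\ge0}\lambda^j\,\mathbf 1\{w\text{ is covered at }t+j\}\le\xi.\tag{14}$$

### B.3 Step 3: Greedy policies pay at uncovered doors

Put $\Gamma=(1+\lambda)/(1-\lambda)$, so that $\Gamma=1+\lambda+\lambda\Gamma$. Apart from the toll, rewards have absolute value at most $1+\lambda$, and action $1$ avoids the toll. Hence $|W|\le\Gamma$. Also, $W(\text{Sink})=0$.

For $i<n$,
$$K^t(\text{Chain}^\pm_i,a)=(1-\theta)\big[\pm(1+\lambda)+\lambda W^{t+1}(\text{Chain}^\pm_{i+1})\big]\mp\theta,$$
where $\theta$ is the conditional weight of the transit state. By (9), $\theta\le\xi$.

Let $e_i$ be the maximum of $|W^t(\text{Chain}^\pm_i)\mp\Gamma|$ over $t$ and both signs. Then $e_i\le\lambda e_{i+1}+2\xi\Gamma$ and $e_n\le2\Gamma$. Therefore
$$e_1\le2\Gamma\lambda^{n-1}+\frac{2\xi\Gamma}{1-\lambda}\le\frac{4\xi\Gamma}{1-\lambda}.$$

Put $T=\lambda(1+\Gamma)=2\lambda/(1-\lambda)$. At a door, consider the reward excluding the toll, plus $\lambda$ times the next value of $W$. For a visitor, this is within $\lambda e_1$ of $-T$ under action $1$, and within $\lambda e_1$ of $T$ under every other action. For a resident, it lies in $[-T,T]$.

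If door $w$ is not covered at $t$, the resident has conditional weight at most $\xi$ under every action. So, for $a\ne1$,
$$K^t(\text{Door}_w,a)-K^t(\text{Door}_w,1)\ge2T-2(\lambda e_1+2\xi T)-c\ge2T\Big(1-\frac{6\xi}{1-\lambda}\Big)-c>0.$$
Thus every greedy policy pays the toll at an uncovered door.

### B.4 Step 4: Greedy policies name neglected doors

Put $\Psi^t(a)=\frac1{N-1}\sum_{w\ne a}\Phi^t(w)$. The maximizers of $\Psi^t$ are exactly the minimizers of $\Phi^t$. Below, "const" denotes a term that does not depend on $a$.

At First, the reward does not depend on $a$, and $a$ affects the next observation only through $\text{Delay}_a$. At Second, all states have reward zero and the same law of the next observation under a given action. Hence
$$K^t(\text{First},a)=\text{const}+\lambda^2\xi\,\Psi^{t+2}(a),\qquad K^{t+1}(\text{Second},a)=\text{const}+\lambda\xi\,\Psi^{t+2}(a).\tag{15}$$
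Both sets of greedy actions therefore equal $\arg\min\Phi^{t+2}$.

Now suppose $k=1$. The conditional weights at Third then do not depend on $a$. The weight $\theta_t$ of fresh is positive, since $\mu$ has full support. At wait and match states, neither the reward nor the law of the next observation depends on $a$. So
$$K^t(\text{Third},a)=\text{const}+\theta_t\lambda\xi\,\Psi^{t+1}(a),\tag{16}$$
and the set of greedy actions is $\arg\min\Phi^{t+1}$.

### B.5 Combining the steps

Let $\pi$ be greedy. Consider an episode that starts at time $t$ and evolves by $P_0$.

*Case 1: $\pi_t(\text{First})=\pi_{t+1}(\text{Second})$.* Call this action $w$, and put $D=3$. With probability at least $1-4\xi$, the state is $\text{resident}_w$ from time $t+D$ on. By (15), $w$ minimizes $\Phi^{t+D-1}$.

*Case 2: the two actions differ, and $k=1$.* Put $w=\pi_{t+2}(\text{Third})$ and $D=L+4$. Except on branches of total probability at most $4\xi$, the state is fresh at $t+2$ and $\text{wait}_w$ at $t+3$. By periodicity, $\pi$ plays $w$ again no later than $t+2+L$. So, with probability at least $1-5\xi$, the state is $\text{resident}_w$ from time $t+D$ on. By (16), $w$ minimizes $\Phi^{t+3}=\Phi^{t+D-1}$.

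In both cases, (3), Step 3, and (14) give
$$\Lambda_t(\pi)\ge(1-5\xi)\,c\sum_{j\ge D}\lambda^j\mathbf 1\{w\text{ is not covered at }t+j\}\ge(1-5\xi)\,c\,\frac{\lambda^D-\xi\lambda^{D-1}}{1-\lambda}.\tag{17}$$
Substituting $c$, and using the choice of $\xi$ and $\Delta\le2$,
$$(1+\gamma)\Lambda_t(\pi)\ge\frac{4(1-\eta)\lambda^{D+1}}{(1-\gamma)(1-\lambda)}\ge(1-\eta)\lambda^{D+1}B.\tag{18}$$

For a fixed-order policy, (15) shows that Case 1 holds for every $t$. Then (5) and (18) prove (a). For any greedy policy with $k=1$, one of the two cases holds at each $t$, so $D\le L+4$. This proves (b). These gaps are positive, so $\Delta>0$ by Proposition 1.

For (c), let $k=1$. The masses $\zeta^t(s)$ solve a linear system whose coefficients are affine in $\mu$. Because of restarts, it is nonsingular for every $L$-periodic $\mu$, admissible or not. The ratio
$$f^t(w)=\frac{\zeta^t(\text{light}_w)}{\zeta^t(\text{light}_w)+\zeta^t(\text{dark}_w)}$$
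has denominator at least $v$. So for $w\ne w'$, the difference $\Phi^t(w)-\Phi^t(w')$ is a rational function on the whole set of $L$-periodic policies.

This function is positive at the policy that always plays $w$, since then $m^t(w)>0=m^t(w')$ for all $t$. Its zero set therefore has measure zero. Outside a finite union of such sets, every $\Phi^t$ has a unique minimizer. Case 1 then holds for every greedy policy, which proves (c). $\square$

### B.6 Comparison with the bound of [SGM24]

For $k=1$, the bound in [SGM24, Thm. 2] is $2/(1-\gamma)$ times a convex combination, over phases, of terms
$$\varepsilon+\gamma\,\delta\operatorname{span}(V^\ell_\mu).$$
Here $\varepsilon$ is the worst error in predicting the reward from the agent state, and $\delta$ is the worst total variation error in predicting the next agent state.

In Example 1, the toll is determined by the observation and the action, so $\varepsilon\le2(1+\lambda)\le4$. Also, $\delta\le1$ and $\operatorname{span}(V^\ell_\mu)\le2\Gamma\le4/(1-\lambda)$. The bound is therefore at most
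$$\frac{8(2-\lambda)}{(1-\gamma)(1-\lambda)}.$$
Comparing this with the first inequality of (18) at $D=3$ gives the ratio stated in Sec. 2.3.

## C Proposition 2: Two actions and polynomial size

Fix a small $\xi$ independent of $\gamma$. Let $N=2^d$ be the least power of two that is at least $(1-\gamma)^{-8}$. Then $\gamma^d\to1$ as $\gamma\to1$. Take $\mathsf A=\{1,2\}$, index the doors and meters by words in $\{1,2\}^d$, and modify Example 1 as follows.

1. First and Second become binary trees of depth $d$, with $u=0$. The agent spells a word, one letter per step. It observes which tree it is in and the prefix spelled in that tree. On the last letter, the transition in the table is made with the completed word as $a$. Probes range over words. Each $\text{delay}_w$ becomes a path of $d$ states with distinct observations.
2. The wait states are deleted, and fresh moves to sink.
3. The chains are replaced by a pit, which has $u=0$ and is absorbing under $P_0$. At each step in the pit, the state and observation contain a fresh fair coin in $\{1,2\}$. The agent state discards this coin. An action different from the coin costs $2$.
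4. A visitor moves to the pit under action $1$ and to sink under action $2$. The distribution $\nu$ is uniform on the $2N$ visitor and dark states. The toll is $c=(1-3\xi)\lambda/(1-\lambda)$.

There are $O(N^2)$ states. A history-dependent policy can avoid all costs. So, as in (3), $Q^\star(h,a)$ equals $\mathbb E[u(S)\mid h]$ minus the immediate cost, and $\Delta=2$. Always playing action $1$ costs at most $1$ per step in expectation, which gives the stated bound for a constant policy. We now check the steps of App. B with $\bar k=1$.

*Steps 1 and 2.* Each visitor has mass $v=v_0/N$, where now $v_0=\gamma^d(1-\gamma)\xi/2$. Inequality (10) still holds.

For an episode starting at $\tau$, let $p_\tau$ and $p'_\tau$ be the laws of the words that $\mu$ spells in the two trees. Then
$$m^t(w)\le\sum_{j\ge0}\gamma^jp_{t-j}(w)\,p'_{t-j}(w).$$
By Cauchy–Schwarz, $\sum_w\sqrt{p_\tau(w)p'_\tau(w)}\le1$, and (11) follows.

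Define $\kappa$ as before. For fixed $\xi$, we have $v_0=\Theta(1-\gamma)$ and $\kappa=\Theta((1-\gamma)^2)$. So (8) requires only that $N$ exceed a constant times $(1-\gamma)^{-7}$, which is true for $\gamma$ near $1$. Hence (14) holds.

*Step 3.* We have $W(\text{Pit})=-1/(1-\lambda)$, and the value of each door lies in $[-1/(1-\lambda),0]$. At an uncovered door,
$$K^t(\text{Door}_w,1)\le-\frac{(1-\xi)\lambda}{1-\lambda}<-c-\frac{\xi\lambda}{1-\lambda}\le K^t(\text{Door}_w,2).$$
So every greedy policy pays the toll there.

*Step 4.* In an episode starting at $t$, probes from both trees reach the meters at time $t+2d$. In either tree, the value of spelling the word $a$ is a constant plus a positive multiple of $\Psi^{t+2d}(a)$. By backward induction on the tree, a fixed-order greedy policy spells the lexicographically first minimizer of $\Phi^{t+2d}$ both times.

Thus (17) holds with $D=2d+1$. By (5),
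$$\operatorname{gap}(\pi)\ge(1-5\xi)(1-\xi/\lambda)(1-3\xi)\,\lambda^{2d+2}\,\frac B4.$$
Taking $\xi$ small, and then $\gamma$ close to $1$, completes the proof. $\square$

## D Theorem 2: Oracle tie-breaking

If $\Delta=0$, the claim follows from Proposition 1. Assume $\Delta>0$, and fix $\epsilon\in(0,1-\gamma]$.

### D.1 Step 1: A randomized fixed point

For an $L$-periodic stochastic policy $\psi$, let $\mu(\psi)=(1-\epsilon)\psi+\epsilon\,\mathrm{unif}$, where $\mathrm{unif}$ is the uniform policy. This behavior policy is admissible, and $Q_{\mu(\psi)}$ is continuous in $\psi$.

Map $\psi$ to the set of $L$-periodic stochastic policies supported on the maximizers of $Q_{\mu(\psi)}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $\psi$. Put $\mu=\mu(\psi)$. Lemma 2 gives
$$\bar G(\mu)\le\Delta+\epsilon C.$$

Since $g\ge0$ and $\mu\ge(1-\epsilon)\psi$,
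$$G_{t,j}(\mu)\ge(1-\epsilon)^{j+1}G_{t,j}(\psi)\ge(1-\epsilon)\gamma^jG_{t,j}(\psi).$$
Combining this with (6),
$$\frac1L\sum_{t=1}^L\Lambda_t(\psi)\le\frac{\Delta+\epsilon C}{(1-\epsilon)(1-\gamma)}.\tag{19}$$

### D.2 Step 2: Rounding

Draw $\pi_t(z)\sim\psi_t(\cdot\mid z)$ independently for $1\le t\le L$ and $z\in\mathsf Z$, and extend $\pi$ periodically. Every outcome is greedy for $Q_\mu$.

For $j<L$, the times $t,\dots,t+j$ have distinct phases, so $\mathbb E\,G_{t,j}(\pi)=G_{t,j}(\psi)$. For $j\ge L$, we use (7). Therefore
$$\mathbb E\,\Lambda_t(\pi)\le\Lambda_t(\psi)+\frac{2\Delta\lambda^L}{(1-\lambda)^2}.$$

Shift $\mu$ and $\pi$ in time by the same uniformly random phase. The shifted $\pi$ is greedy for the shifted $\mu$. By (5) and (19), its expected gap is at most
$$\frac{(1+\gamma)(\Delta+\epsilon C)}{(1-\epsilon)(1-\gamma)}+\gamma^{2L}B.$$
For small $\epsilon$, the first term is at most $2\Delta/(1-\gamma)$. Some outcome of the rounding and the shift has a gap no larger than the expectation. $\square$

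## E Theorem 3: A periodic behavior policy with one table

Call a stationary deterministic policy *bad* if $\bar G(\pi)>\Delta$. For stationary $\pi$, (5) and (6) give
$$\operatorname{gap}(\pi)\le\frac{(1+\gamma)\bar G(\pi)}{1-\gamma}.$$
It therefore suffices to find a behavior policy with no bad greedy policy. If no policy is bad, the uniform behavior policy works. Otherwise, since there are finitely many bad policies, we can choose $\epsilon\in(0,1)$ with
$$(1-\epsilon)\min_{\pi\text{ bad}}\bar G(\pi)>\Delta+\epsilon C.\tag{20}$$

### E.1 Step 1: A mixture with no bad greedy policy

For a distribution $\alpha$ on the bad policies, define the weights
$$x(\alpha)=(1-\epsilon)\sum_\pi\alpha_\pi\zeta_\pi+\epsilon\,\zeta_{\mathrm{unif}}.$$

Suppose that $Q_{x(\alpha)}$ has a bad greedy policy for every $\alpha$. Map $\alpha$ to the set of distributions on these bad greedy policies. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\alpha$.

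Every policy in the support of this $\alpha$ is greedy for $Q_{x(\alpha)}$. Only the uniform component then contributes to the last sum in Lemma 2. Since $\bar G(\mathrm{unif})\ge0$, we obtain
$$(1-\epsilon)\sum_\pi\alpha_\pi\bar G(\pi)\le\Delta+\epsilon C,$$
which contradicts (20).

Hence, for some $\alpha$, no bad policy is greedy for $Q_{x(\alpha)}$. Each bad policy is excluded by a strict inequality between two action values. By continuity, the same holds for all weights close enough to $x(\alpha)$.

### E.2 Step 2: Realizing the mixture with a clock

For an integer $M$, form a cycle that follows each bad policy $\pi$ for $\lceil M(1-\epsilon)\alpha_\pi\rceil$ consecutive steps, and then follows the uniform policy for $\lceil M\epsilon\rceil$ steps. Let $\mu_M$ repeat this cycle.

After $j$ steps of a block, a restart has occurred within the block with probability at least $1-\gamma^j$. By coupling the restarts, the limiting law at that time is within $\gamma^j$ in total variation of the stationary law of the block's policy. These errors sum to at most $1/(1-\gamma)$ in each block, and the number of blocks does not depend on $M$. Hence $\bar\zeta_{\mu_M}\to x(\alpha)$ as $M\to\infty$.

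For large $M$, the policy $\mu_M$ is therefore admissible and has no bad greedy policy. $\square$
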